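\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\J}{\mathcal J}
\newcommand{\Id}{\mathrm{Id}}

\title{An $n^{1+o(1)}$ Algorithm for Single-Item Lot Sizing with Any Fixed List of Rational All-Units Breakpoints and Non-Increasing Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-item lot sizing over $n$ periods with an $m$-breakpoint all-units discount, non-increasing prices, linear holding costs, variable inventory capacity and no setup costs. For one breakpoint an $O(n\log n)$ algorithm is known. For two or more, the best strongly polynomial bounds that we know of are at least cubic. Suppose that the breakpoints are multiples of a common batch size and that the largest is $K$ batches. We solve the problem exactly with $n\,(2K)^{O(1)}2^{O(\sqrt{\log n\log 2K})}$ arithmetic operations, for arbitrary real demands and capacities. This is $n^{1+o(1)}$ for every fixed list of rational breakpoints. Some restriction on the breakpoints appears necessary. Without one, the problem is W[2]-hard in $m$, even with constant prices, a constant holding cost and no capacities, and an $O(n^{2-\varepsilon})$ algorithm for three breakpoints would refute the Orthogonal Vectors conjecture.
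\end{abstract}

\section{Introduction}
Suppliers usually quote several price tiers. The unit price may drop, for example, at $100$, $250$, $500$ and $1000$ units. Under an all-units discount the lower price applies to the whole order, and the buyer has to weigh it against holding costs and storage space.

Fast exact algorithms are known for a single breakpoint. With non-increasing prices and bounded inventory, Down et al.~\cite{down} obtained $O(n^2)$ time and Papadopoulos~\cite{pap25} obtained $O(n\log n)$. The latter paper asks which broader cost and holding functions allow such an approach. The bound $O(n\log n)$ has since been reached for arbitrary prices without capacities~\cite{pap26b}, again for one breakpoint. Both $O(n\log n)$ algorithms rely on a single crossing between the new discounted states and the old states. With several tiers, several shifted copies of the value function compete, and they can cross many times. The best bound that we know of for $m$ breakpoints is $O(n^{m+2})$, which becomes $O(mKn^3)$ when the breakpoints lie in $\{q,2q,\dots,Kq\}$ \cite[Theorem 4.3]{pap26a}. Table~\ref{tab} lists related work.

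In this paper we reduce the cubic bound to an almost linear one, for any number of such breakpoints, provided that $K=n^{o(1)}$. We also give evidence that unrestricted breakpoints are much harder.

\subsection{Problem Analogy}
As in \cite{pap25}, the problem can be read as a gas station problem \cite{khuller} on a fixed road:
\begin{itemize}
\item periods are stations, demands are distances and inventory is fuel;
\item every discount starts at a whole number of barrels of size $q$;
\item distances and tank capacities need not be whole numbers of barrels.
\end{itemize}
The fuel bought so far consists of whole barrels and a fraction of a barrel, which we call the \emph{residue}. Buying whole barrels preserves the residue. The difficulty lies in the orders that change it.

\subsection{A brief description of the result}
We prove three results.
\begin{enumerate}
\item The model of \cite{pap25} with any number of breakpoints in $\{q,\dots,Kq\}$ is solvable in $n^{1+o(1)}$ time whenever $K=n^{o(1)}$ (Theorem~\ref{thm:main}). Without capacities, we can also allow either arbitrary prices or non-increasing setup costs (Section~\ref{sec:ext}).
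\item If the store holds at most $n^{o(1)}$ batches, the same bound holds for every piecewise linear ordering cost that has $n^{o(1)}$ closed pieces with endpoints at multiples of $q$, provided that the slope of each piece does not increase over time (Theorem~\ref{thm:batch}). Setup costs are then arbitrary, and storage charges with $n^{o(1)}$ steps may be added to the linear holding cost.
\item With unrestricted breakpoints the problem is W[2]-hard in $m$, even if only the demands vary over time. For $m\ge3$, time $O(n^{m-1-\varepsilon})$ would improve polynomially on exhaustive search for $(m-1)$-Orthogonal Vectors (Theorem~\ref{thm:hard}).
\end{enumerate}

The algorithm never stores the value function. For fixed $K$, each of $O(n)$ residues carries a short vector of costs, and a period acts on this vector by a $(\min,+)$ matrix. We divide and conquer on the residues. A group of $s$ residues must then be handled in time close to $s$, although a change of residue can occur in any of the $n$ periods. We show that the horizon splits into $s\cdot n^{o(1)}$ \emph{phases}, in each of which a few members of the group represent all the others. A new data structure evaluates a whole phase without visiting its periods.

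\paragraph{Earlier ideas that we use.}
Lemma~\ref{lem:window} extends the $2Q$ bound of \cite{pap25,pap26b}. Lemma~\ref{lem:anchor} is the classical extreme point argument \cite{florian,swoveland}; see also \cite{mehiri,pap26a}. Our data structure builds on crossing points stored at tree nodes \cite{overmars}, parametric search \cite{megiddo} and path copying \cite{driscoll}. Phases are counted in the manner of kinetic data structures \cite{basch}. The hardness proof enforces consistency with Behrend's sets \cite{behrend}, as Abboud et al.~\cite{abboud} do. NP-hardness for unboundedly many breakpoints was known for related discount models \cite{chan,li}, and a parameterized hardness result of a similar kind is known in scheduling \cite{heeger}.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{3.9cm}|p{8cm}|p{2.4cm}|}
\hline
\textbf{Reference} & \textbf{Model} & \textbf{Time}\\\hline
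Federgruen and Lee \cite{federgruen} & One breakpoint, non-increasing prices and setups, uncapacitated & $O(n^3)$\\\hline
Li et al.\ \cite{li} & $m$ breakpoints, resale & $O(n^{m+3})$\\\hline
Koca et al.\ \cite{koca} & Piecewise concave, $m$ breakpoints & $O(n^{2m+3})$\\\hline
Ou \cite{ou} & Piecewise linear, $m$ breakpoints & $O(n^{m+2}\log n)$\\\hline
Down et al.\ \cite{down} & One breakpoint, non-increasing prices, inventory capacity & $O(n^2)$\\\hline
Papadopoulos \cite{pap25} & One breakpoint, non-increasing prices, variable capacity & $O(n\log n)$\\\hline
Papadopoulos \cite{pap26b} & One breakpoint, arbitrary prices, uncapacitated & $O(n\log n)$\\\hline
Papadopoulos \cite{pap26a} & $m$ breakpoints, arbitrary prices, variable capacity & $O(n^{m+2})$\\
 & The same, breakpoints in $\{q,\dots,Kq\}$ & $O(mKn^3)$\\\hline
This paper & Breakpoints in $\{q,\dots,Kq\}$, $K=n^{o(1)}$, non-increasing prices, variable capacity & $n^{1+o(1)}$\\\hline
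\end{tabular}
\caption{Exact algorithms for related models. Discounts are all-units unless stated otherwise.}\label{tab}
\end{table}

\section{Organization of the Paper}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:defs} defines the more general instances that the algorithm solves and the objects that it manipulates. Section~\ref{sec:lemmas} proves their properties. Section~\ref{sec:alg} contains the algorithm, its analysis and two extensions. Section~\ref{sec:hard} treats unrestricted breakpoints, and Section~\ref{sec:concl} lists open questions. The Appendix implements the two trees that we use.

\section{Problem Definition}\label{sec:problem}
Period $t=1,\dots,n$ has demand $d_t\ge0$, holding cost $h_t\ge0$ and capacity $B(t)\in[d_t,\infty]$. The breakpoints are $0=Q_0<Q_1<\dots<Q_m<Q_{m+1}=\infty$. We solve
\[
\begin{aligned}
\min\quad&\sum_{t=1}^n\big(\pi_t(x_t)+h_tI_t\big)\\
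\text{s.t.}\quad&I_t=I_{t-1}+x_t-d_t\ge0,\qquad 0\le x_t\le B(t)-I_{t-1},\qquad I_0=0,
\end{aligned}
\]
where $\pi_t(x)=p_{j,t}\,x$ for $Q_j\le x<Q_{j+1}$, and
\[
p_{0,t}\ge p_{1,t}\ge\dots\ge p_{m,t}\ge0,\qquad p_{j,t}\ge p_{j,t+1}.
\]
The final inventory is free; setting $B(n)=d_n$ forces it to be zero. Until Section~\ref{sec:hard}, all breakpoints are multiples of a given $q>0$, and $Q_m=Kq$. We scale quantities so that $q=1$. We count arithmetic operations and comparisons on reals, and take integer parts only when preparing the input.

Put $D_t=d_1+\dots+d_t$ and $Y_t=x_1+\dots+x_t$. The inventory constraints read $D_t\le Y_t\le D_{t-1}+B(t)$. Adding $h_t+\dots+h_n$ to all prices of period $t$ accounts for the holding costs up to a constant and keeps the prices non-increasing. We may therefore assume $h_t=0$.

Since $\pi_t(x)=\min\{p_{j,t}x:Q_j\le x\}$, the problem is a minimum of finitely many linear programs. Hence optimal plans exist and form a closed set.

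\section{Preliminary Definitions}\label{sec:defs}

\begin{definition}[Batch instance]\label{def:batch}
A \emph{batch instance of width $L\ge2$} has the following data for each period $t$.
\begin{itemize}
\item At most $L$ \emph{order pieces}. Piece $j$ is a closed interval with integer or infinite endpoints, possibly empty, with cost $f_{j,t}+p_{j,t}x$. We require $p_{j,t}\ge p_{j,t+1}$. The intercepts $f_{j,t}$ are arbitrary.
\item At most $L$ \emph{storage pieces}. Each is a closed interval with real endpoints and a constant charge. All lie in $[g_t,g_t+L)$ for an integer $g_t$.
\end{itemize}
Let $c_t(x)$ be the least cost of an order piece containing $x$, and let $z_t(Y)$ be the least charge of a storage piece containing $Y$. An empty minimum is $\infty$. The task is to minimize $\sum_t\big(c_t(Y_t-Y_{t-1})+z_t(Y_t)\big)$ with $Y_0=0$.
\end{definition}

Order pieces express setup costs, production capacities, minimum order quantities, truckload charges and incremental discounts. Storage pieces express capacities and stepwise storage charges. Nonnegative linear holding costs are absorbed into the slopes as above.

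Time $0$ has $g_0=0$ and the single storage piece $\{0\}$. We append a period in which any order is free and only one value of $Y$ is allowed. This needs one new piece index, so $n$ and $L$ grow by one. From now on time $n$ also has a single admissible value, and $n\ge2$.

\begin{definition}[Anchors and blocks]
An \emph{anchor} is a pair $a=(t_a,y_a)$ in which $y_a$ is an endpoint of a storage piece of time $t_a$. Write $y_a=g_{t_a}+\ell_a+r_a$, with \emph{level} $\ell_a\in\{0,\dots,L-1\}$ and \emph{residue} $r_a\in[0,1)$. For $t_a<t_b$, a \emph{block} from $a$ to $b$ is a plan for periods $t_a+1,\dots,t_b$ that leads from $y_a$ to $y_b$ and has at most one non-integer order. Its least possible cost is $W(a,b)$.
\end{definition}

All matrix products below are $(\min,+)$ products, $(MN)[i,k]=\min_j(M[i,j]+N[j,k])$, with identity $\Id$. Vectors are rows. Minima and additions of scalars act entrywise.

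\begin{definition}[Period matrices and jump families]
For levels $\ell,\ell'$ put $k=g_t+\ell'-g_{t-1}-\ell$. Let $C_t[\ell,\ell']=c_t(k)$. Let $Z_t(r)$ have diagonal entries $z_t(g_t+\ell+r)$ and $\infty$ elsewhere. A \emph{jump family} $\J=(J_t,p_t)_t$ is one of the following sequences of matrices and slopes.
\begin{itemize}
\item The \emph{upward} family of piece $j$ has $p_t=p_{j,t}$. Its entry $J_t[\ell,\ell']$ is $f_{j,t}+p_{j,t}k$ if the piece contains $[k,k+1]$, and $\infty$ otherwise.
\item The \emph{downward} family of piece $j$ is defined in the same way with $[k-1,k]$.
\item The \emph{neutral} family has $J_t=C_t$ and $p_t=0$.
\end{itemize}
In every family $p_t$ is non-increasing. We set
\begin{equation}\label{eq:WJ}
W_\J(a,b)=\min_{t_a<i\le t_b}\Big\{\Big(\prod_{t=t_a+1}^{i-1}C_tZ_t(r_a)\cdot J_i\,S_b(i)\Big)[\ell_a,\ell_b]+p_i(r_b-r_a)\Big\},
\end{equation}
where $S_b(i)=Z_i(r_b)\prod_{t=i+1}^{t_b}C_tZ_t(r_b)$ and products run in increasing order of $t$.
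\end{definition}

\paragraph{Parameters.}
Put $\lambda=L^2$, $\Delta=\lceil\sqrt{\log n/\log L}\,\rceil$ and $\beta=\lceil(4Ln)^{1/\Delta}\rceil$. A tree of degree $\beta$ and depth $\Delta$ can hold $4Ln$ leaves. We write $O^*(x)$ for $x\cdot(\beta\lambda^\Delta)^{O(1)}$, with an absolute constant in the exponent. The hidden factor absorbs powers of $L$ and $\log n$, and it is at most
\begin{equation}\label{eq:star}
L^{O(1)}\,2^{O(\sqrt{\log n\log L})}.
\end{equation}

\begin{definition}[Bundles]
A \emph{bundle} is a vector or matrix of at most $\lambda$ functions of a real variable $z$. Each is a minimum of finitely many affine functions, or is identically $\infty$.
\begin{itemize}
\item An \emph{evaluator} returns, for each finite entry, an affine function that attains the minimum at $z$. It may access $z$ only by asking for the signs of affine expressions in $z$.
\item A list of bundles is \emph{ordered} if every slope in an earlier bundle is at least every slope in a later one.
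\item The \emph{merge} of an ordered list $\phi_1,\dots,\phi_k$, $k\le\beta$, under constant $(\min,+)$-linear maps $M_1,\dots,M_k$ is the bundle $\min_iM_i(\phi_i)$.
\end{itemize}
\emph{Base} bundles have depth $0$. The depth of a merge exceeds the largest depth of its parts by one.
\end{definition}

\section{Key Properties and Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:window}
The problem of Section~\ref{sec:problem} has an optimal plan with $I_t<2Q_m$ for all $t$. This holds for arbitrary breakpoints.
\end{lemma}
\begin{proof}
Take an optimal plan that minimizes $\sum_tY_t$, and suppose that $I_t\ge2Q_m$. Let $s\le t$ be the first period with $Y_s>D_t$. Replace each of $Y_s,\dots,Y_t$ by $y=\min\{Y_s,D_t+Q_m\}$. No $Y_i$ increases and $y\ge D_t\ge Y_{s-1}$, so the plan stays feasible.

The orders of periods $s+1,\dots,t$ are cancelled. The order of period $s$ is either unchanged or reduced to $D_t+Q_m-Y_{s-1}\ge Q_m$, so its unit price is unchanged. In all, $\delta=Y_t-y\ge Q_m$ units are removed, which saves at least $p_{m,t}\delta$. If $t<n$, the next order grows by $\delta$. It then lies in the top tier, so its cost grows by at most $p_{m,t+1}\delta\le p_{m,t}\delta$. The new plan is optimal and has smaller $\sum_tY_t$, a contradiction.
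\end{proof}

\paragraph{Implication of Lemma~\ref{lem:window}.}
The problem of Section~\ref{sec:problem} is a batch instance of width $2K+1$, however large the capacities are. Its order pieces are $[Q_j,\infty)$ with cost $p_{j,t}x$. Its only storage piece at time $t$ is $[D_t,\min\{D_{t-1}+B(t),D_t+2K\}]$, with charge zero and $g_t=\lfloor D_t\rfloor$.

\begin{lemma}\label{lem:anchor}
Let $F=0$ at the anchor of time $0$, and let
\begin{equation}\label{eq:F}
F(b)=\min_{a:\,t_a<t_b}\{F(a)+W(a,b)\}
\end{equation}
at all other anchors. The value of $F$ at the anchor of time $n$ is the optimum of the batch instance.
\end{lemma}
\begin{proof}
Every finite value of $F$ is the cost of a partial plan. Conversely, fix the order and storage pieces used by an optimal plan, and take an optimal vertex of the resulting linear program in $Y$. Suppose that the orders of periods $s<t$ are non-integer and that none of $(s,Y_s),\dots,(t-1,Y_{t-1})$ is an anchor. These two orders and these values of $Y$ are interior to their pieces. We can therefore shift $Y_s,\dots,Y_{t-1}$ together by a small amount in either direction, which is impossible at a vertex. So the anchors visited by the plan cut it into blocks.
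\end{proof}

\begin{observation}\label{obs:jump}
$W(a,b)$ is the minimum of $W_\J(a,b)$ over the upward families if $r_a<r_b$, and over the downward families if $r_a>r_b$. It equals $W_\J(a,b)$ for the neutral family if $r_a=r_b$.
\end{observation}
\begin{proof}
If $r_a=r_b$, all orders of a block are integers. Otherwise the residue of $Y_t$ changes from $r_a$ to $r_b$ in exactly one period $i$, whose order is $k+r_b-r_a$. For $r_a<r_b$, a piece with integer endpoints contains this number exactly when it contains $[k,k+1]$. The other case is symmetric.
\end{proof}

\begin{observation}\label{obs:mask}
$Z_t(r)$ is constant on every interval of $[0,1)$ that contains no residue of an anchor of time $t$.
\end{observation}
\begin{proof}
The function $z_t$ changes only at endpoints of storage pieces.
\end{proof}

\subsection{Crossing thresholds and their use}
A bundle may have very many affine pieces, and we never list them. A merge stores only where its parts cross.

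\begin{lemma}\label{lem:bundle}
Suppose that all base bundles have evaluators of cost at most $E$. A merge of depth at most $\Delta$ can be built from its parts in $O^*(E^2)$ time, storing at most $\lambda\beta^2$ numbers called \emph{thresholds}. It then has an evaluator of cost $O^*(E)$. This evaluator calls at most $\lambda^\Delta$ base evaluators. Which ones it calls depends on $z$ only through tests $z\le\theta$ against stored thresholds.
\end{lemma}
\begin{proof}
Fix an entry of the merge, and let $\psi_i$ be that entry of $M_i(\phi_i)$. A $(\min,+)$-linear map creates no new slopes. So for $i<j$ with $\psi_i,\psi_j$ finite, the difference $\psi_i-\psi_j$ is continuous and non-decreasing. Hence there is $\theta_{ij}\in[-\infty,\infty]$ such that
\[
\psi_i(z)\le\psi_j(z)\iff z\le\theta_{ij}.
\]
Such a value also exists if either function is identically $\infty$, which one evaluation detects. We store $\theta_{ij}$ for all entries and all pairs.

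\emph{Evaluation.} For each entry, fewer than $\beta$ threshold tests find an index $i$ that minimizes $\psi_i(z)$. We evaluate all of $\phi_i$ recursively and form $\psi_i$ from it. The cost $E_k$ at depth $k$ satisfies $E_k\le\lambda(E_{k-1}+O(\lambda+\beta))$, so $E_\Delta=O^*(E)$. Each call makes at most $\lambda$ recursive calls, chosen by threshold tests alone.

\emph{Construction.} We find $\theta=\theta_{ij}$ by parametric search. One evaluation of $\psi_i$ and $\psi_j$ decides whether a given number is at most $\theta$. Maintain $u<v$ with $u\le\theta\le v$, starting from $-\infty$ and $\infty$. Run the evaluators of $\psi_i$ and $\psi_j$ on an unspecified $z\in(u,v)$. Whenever they ask for the sign of a nonconstant expression with a root $c\in(u,v)$, test whether $c\le\theta$, and replace $u$ or $v$ by $c$ accordingly. The sign is then constant on $(u,v)$, and the run continues. At the end, $\psi_i$ and $\psi_j$ agree on $(u,v)$ with the two affine functions returned. So $\theta$ is the supremum of the points of $(u,v)$ at which the first is at most the second, or $u$ if there is no such point. This takes $O^*(E)$ tests of cost $O^*(E)$ each.
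\end{proof}

\paragraph{Implications of Lemma~\ref{lem:bundle}.}
We obtain two data structures, whose routine proofs are in the Appendix. In both, an update creates a new \emph{version} and leaves the older versions usable.

\begin{lemma}[Time tree]\label{lem:time}
Consider $N\le4Ln$ items $(U_i,T_i,V_i)$. Here $U_i,V_i$ are constant $L\times L$ matrices, and the $T_i$ form an ordered list of $L\times L$ bundles with evaluators of cost $O^*(1)$. After $O^*(N)$ preprocessing, the following take $O^*(1)$ time each:
\begin{itemize}
\item replacing $U_i$ and $V_i$;
\item computing $V_i\cdots V_j$;
\item running an evaluator for $T[i,j](z)=\min_{i\le k\le j}U_i\cdots U_{k-1}\,T_k(z)\,V_{k+1}\cdots V_j$.
\end{itemize}
\end{lemma}

\begin{lemma}[Residue tree]\label{lem:residue}
Consider $N\le4Ln$ keys $r_1\le\dots\le r_N$ with vectors $\alpha_1,\dots,\alpha_N$ of length $L$, initially $\infty$. An update replaces one vector, or multiplies all vectors in an index range on the right by one matrix. A sequence of $M$ updates takes $O^*(N+M)$ time and creates $O^*(N+M)$ thresholds. In any version and for any $z$, we can compute in $O^*(1)$ time the vector
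\[
H(z)=\min_{a}(\alpha_a-zr_a)
\]
and a set $R$ of $O^*(1)$ indices over which this minimum has the same value. The set $R$ depends on $z$ only through tests $z\le\theta$ against the thresholds.
\end{lemma}

\section{The Algorithm}\label{sec:alg}
\subsection{General Overview}
We evaluate recurrence \eqref{eq:F} by the usual divide and conquer on time. Initially $F$ is $0$ at time $0$ and $\infty$ elsewhere, and we call \textsc{Solve}$(0,n)$. Within a call \textsc{Solve}$(\sigma,\tau)$ we consider only the anchors of times $\sigma,\dots,\tau$. Those in the first half are \emph{sources} and those in the second half are \emph{sinks}.

The work is done by a second divide and conquer, on residues. Build a balanced binary tree on the sorted distinct residues of these anchors. We identify a node with the closed interval $I$ spanned by its residues, and write $|I|$ for the number of anchors with residue in $I$. For sets $A$ of sources and $B$ of sinks with residues in $I$, the procedure \textsc{Transfer}$(I,\J,A,B)$ computes
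\[
\Phi(b)=\min_{a\in A}\{F(a)+W_\J(a,b)\}\qquad(b\in B)
\]
and replaces $F(b)$ by $\min\{F(b),\Phi(b)\}$. We shall implement it in $O^*(|I|)$ time.

\begin{algorithm}[H]
\caption{\textsc{Solve}$(\sigma,\tau)$}\label{alg}
\DontPrintSemicolon
\lIf{$\sigma=\tau$}{\Return}
$\mu\gets\lfloor(\sigma+\tau)/2\rfloor$;\quad \textsc{Solve}$(\sigma,\mu)$\;
Take the anchors of times $\sigma,\dots,\mu$ as sources and those of times $\mu+1,\dots,\tau$ as sinks\;
Build the shared time tree of every jump family\;
\ForEach{leaf $I$}{\textsc{Transfer}$(I,\text{neutral family},\text{sources in }I,\text{sinks in }I)$\;}
\ForEach{node $I$ with lower child $I^-$ and upper child $I^+$}{
\textsc{Transfer}$(I,\J,\text{sources in }I^-,\text{sinks in }I^+)$ for every upward $\J$\;
\textsc{Transfer}$(I,\J,\text{sources in }I^+,\text{sinks in }I^-)$ for every downward $\J$\;}
\textsc{Solve}$(\mu+1,\tau)$\;
\end{algorithm}

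\subsection{Auxiliary procedures used by Algorithm~\ref{alg}}

\paragraph{The shared time tree of a family.}
For each $t=\sigma+1,\dots,\tau$ this tree has the two consecutive items
\[
(C_t,\ J_t+p_tz,\ C_t)\qquad\text{and}\qquad(Z_t(r),\ \infty,\ Z_t(r)).
\]
The list is ordered because $p_t$ is non-increasing. We move $r$ through the sorted residues and keep a version for each. By Observation~\ref{obs:mask}, an anchor causes at most two updates: one when $r$ reaches its residue and one when $r$ leaves it.

For $u<v$, version $r$ provides the product
\[
\Pi_r(u,v)=C_{u+1}Z_{u+1}(r)\,C_{u+2}\cdots Z_{v-1}(r)\,C_v .
\]
It also provides an evaluator for $T_r(u,v)(z)$, defined as the minimum over $u<i\le v$ of this product with $C_i$ replaced by $J_i+p_iz$.

For a source $a$, let $\alpha_a(t_a)$ be the vector with $F(a)$ at level $\ell_a$ and $\infty$ elsewhere. Put
\[
\alpha_a(t)=\alpha_a(t-1)\,C_tZ_t(r_a)\ \text{ for }t>t_a,\qquad \alpha_a(t)=\infty\ \text{ for }t<t_a.
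\]
One product query in version $r_a$ gives any $\alpha_a(t)$.

\paragraph{The procedure \textsc{Transfer}$(I,\J,A,B)$.}
Call a time \emph{special} if it has an anchor with residue in $I$. There are at most $|I|$ special times, and they include the times of all anchors in $A\cup B$. If no special time lies strictly between $u$ and $v$, then $\Pi_r(u,v)$ and $T_r(u,v)$ are the same for all $r\in I$, by Observation~\ref{obs:mask}. In that case we omit the subscript.

\begin{description}
\item[(a) Sweep the special times.] Build a residue tree on $A$, with keys $r_a$. At the first special time, set the vectors of the sources of that time. To pass from a special time $s$ to the next one $t$, multiply all vectors by $\Pi(s,t)$, multiply the vector of each $a$ by $Z_t(r_a)$, and then set the vectors of the sources of time $t$ to $\alpha_a(t)$. The second multiplication uses one update for each range of keys on which $Z_t$ is constant. Keep the version reached at each special time $s$, and denote its function $H$ by $H_s$.

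\item[(b) Cut the horizon into phases.] Mark all special times. For every threshold $\theta$ created in step (a), find by binary search the last $i\in(\sigma,\tau]$ with $p_i>\theta$, and mark it if it exists. The \emph{phases} are the intervals $(u,v]$ between consecutive marked times, from the first special time to the last.

\item[(c) Represent each phase.] For a phase $(u,v]$, let $s$ be the last special time with $s\le u$. Let $R\subseteq A$ be the set that Lemma~\ref{lem:residue} returns with $H_s(p_v)$. Compute $\alpha_a(u)$ for $a\in R$, and define the bundle
\[
E_{u,v}(z)=\min_{a\in R}\ \alpha_a(u)\,T(u,v)(z-r_a).
\]
Its evaluator calls the shared time tree once for each $a\in R$.

\item[(d) Sweep the sinks.] Build a second time tree. For each phase, in order of time, it has the two items
\[
(\Id,\ E_{u,v},\ \Pi(u,v))\qquad\text{and}\qquad(\Id,\ \infty,\ Z_v(r)),
\]
where $E_{u,v}$ is regarded as a matrix with equal rows. The slopes of $E_{u,v}$ are among $p_{u+1},\dots,p_v$, so the list is ordered. Move $r$ through the residues in $I$, updating the matrices $Z_v(r)$. When $r=r_b$ for a sink $b\in B$, evaluate at $z=r_b$ the prefix that ends with the item of $Z_{t_b}$, and report its entry in column $\ell_b$. If $t_b$ is the first special time, report $\infty$.
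\end{description}

\subsection{Correctness of the Algorithm}
Fix a call of \textsc{Transfer} and a sink $b\in B$. By \eqref{eq:WJ} and the definition of $\alpha_a$,
\begin{equation}\label{eq:Phi}
\Phi(b)=\min_{\sigma<i\le t_b}\Big\{\Big(\Big[\min_{a\in A}\big(\alpha_a(i-1)-p_ir_a\big)\Big]J_i\,S_b(i)\Big)[\ell_b]+p_ir_b\Big\}.
\end{equation}
Terms with $i$ at or before the first special time are infinite. Since $t_b$ is special, the other indices $i$ are partitioned by the phases $(u,v]$ with $v\le t_b$.

\medskip\noindent\textbf{Step (a).}
No source of $A$ lies strictly between consecutive special times $s<t$. Hence $\alpha_a(t)=\alpha_a(s)\Pi(s,t)Z_t(r_a)$ unless $t_a=t$. By induction, the version of time $s$ stores the vectors $\alpha_a(s)$, and
\[
H_s(z)=\min_{a\in A}\big(\alpha_a(s)-zr_a\big).
\]

\medskip\noindent\textbf{Step (b).}
Take a phase $(u,v]$, with $s$ and $R$ as in step (c), and let $u<i\le v$. The slopes are non-increasing, so $p_i$ and $p_v$ give the same outcome in every threshold test. By Lemma~\ref{lem:residue}, the set $R$ therefore attains $H_s(p_i)$ for every $i$ in the phase.

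No time in $(s,i-1]$ is special. So there is one matrix $M_i$ with $\alpha_a(i-1)=\alpha_a(s)M_i$ for all $a\in A$. Distributivity gives
\[
\min_{a\in A}\big(\alpha_a(i-1)-p_ir_a\big)=H_s(p_i)\,M_i=\min_{a\in R}\big(\alpha_a(i-1)-p_ir_a\big).
\]
Within the phase we may thus replace $A$ by $R$ in \eqref{eq:Phi}.

\medskip\noindent\textbf{Step (c).}
For $u<t<v$ we have $Z_t(r_a)=Z_t(r_b)$. So, for $a\in R$,
\[
\min_{u<i\le v}\big\{\alpha_a(i-1)J_iS_b(i)+p_i(r_b-r_a)\big\}=\alpha_a(u)\;T(u,v)(r_b-r_a)\;S_b(v).
\]
This includes the case $t_a>u$, in which $t_a\ge v$ and both sides are infinite. The phase therefore contributes $(E_{u,v}(r_b)S_b(v))[\ell_b]$ to \eqref{eq:Phi}.

\medskip\noindent\textbf{Step (d).}
In version $r_b$, the matrices that follow $E_{u,v}$ in the queried prefix multiply to $S_b(v)$. The query returns the least contribution of a phase with $v\le t_b$, which is $\Phi(b)$.

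\medskip\noindent\textbf{The two recursions.}
A source and a sink with equal residues meet at a leaf. If their residues differ, they are separated at exactly one node. By Observation~\ref{obs:jump}, the transfers together replace $F(b)$ by $\min\{F(b),F(a)+W(a,b)\}$ for every source $a$ and sink $b$. Every pair with $t_a<t_b$ is a source and a sink in exactly one call of \textsc{Solve}. All updates of $F(a)$ precede the transfers of that call. Induction on time gives \eqref{eq:F}, and Lemma~\ref{lem:anchor} gives the following.

\begin{theorem}
Algorithm~\ref{alg} computes the optimal value of every batch instance.
\end{theorem}

\subsection{Time Complexity Analysis}
We first bound one call of \textsc{Transfer}.
\begin{itemize}
\item \textbf{(a)} A special time with $k$ anchors in $I$ needs one product query and $O(k)$ updates, because $Z_t$ is constant on each of at most $2k+1$ ranges of keys. The step takes $O^*(|I|)$ time and creates $O^*(|I|)$ thresholds.
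\item \textbf{(b)} Each threshold marks at most one time. There are therefore $O^*(|I|)$ phases, and they are found and sorted in $O^*(|I|)$ time.
\item \textbf{(c)} Each set $R$ has size $O^*(1)$. Preparing $E_{u,v}$ takes $O^*(1)$ time, and so does evaluating it.
\item \textbf{(d)} The tree has $O^*(|I|)$ items, and never more than $2n$. It receives $O(|I|)$ updates and queries.
\end{itemize}
So \textsc{Transfer} takes $O^*(|I|)$ time. The tree of step (d) is built on evaluators of the shared tree, and there is no further nesting. The exponent hidden in $O^*$ is therefore an absolute constant.

A call of \textsc{Solve} on $N$ times has $O(LN)$ anchors and at most $2L+1$ families. Its shared trees cost $O^*(N)$. Each anchor lies in $O(\log(Ln))$ intervals $I$, so its transfers also cost $O^*(N)$. The recursion on time has $O(\log n)$ levels, and the total is $O^*(n)$. Using \eqref{eq:star}, and Section~\ref{sec:plan} to recover the plan, we obtain the following.

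\begin{theorem}\label{thm:batch}
An optimal plan for a feasible batch instance of width $L$ can be computed with $n\,L^{O(1)}2^{O(\sqrt{\log n\log L})}$ operations.
\end{theorem}

Lemma~\ref{lem:window} now gives the main result.

\begin{theorem}\label{thm:main}
Consider single-item lot sizing with an all-units discount, non-increasing prices, linear holding costs, arbitrary demands and inventory capacities, and no setup costs. If all breakpoints lie in $\{q,2q,\dots,Kq\}$, an optimal plan can be computed with
\[
n\,(2K)^{O(1)}\,2^{O(\sqrt{\log n\,\log 2K})}
\]
operations. This is $n^{1+o(1)}$ for $K=n^{o(1)}$, and in particular for every fixed list of rational breakpoints.
\end{theorem}

\subsection{Two extensions for unlimited storage}\label{sec:ext}
The first extension uses the running minimum of prices, as in \cite{pap26a,pap26b}.

\begin{corollary}
Without capacities, the bound of Theorem~\ref{thm:main} holds for prices that vary arbitrarily over time. Each period may then have its own breakpoints in $\{q,\dots,Kq\}$.
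\end{corollary}
\begin{proof}
Absorb the holding costs, and let $p_{k,t}$ be the unit price of the tier containing $k$ in period $t$, for $k=0,\dots,K$. Replace it by $\min_{s\le t}p_{k,s}$. The new instance satisfies the hypotheses of Theorem~\ref{thm:main}, and its optimum is no larger. Move each order of its optimal plan to a period that attains the minimum for its tier. Earlier ordering is feasible, and combining orders in one period cannot raise their unit prices. This gives a plan for the original instance of no greater cost.
\end{proof}

The second extension covers the cost structure of Federgruen and Lee \cite{federgruen}, with several breakpoints.

\begin{corollary}\label{cor:setup}
Without capacities, the bound of Theorem~\ref{thm:main} holds for non-increasing prices together with setup costs $f_1\ge\dots\ge f_n\ge0$.
\end{corollary}
\begin{proof}
Take an optimal plan with the fewest orders and, among these, with the largest sum of order periods. Every order has $Y_{t-1}<D_t$, since otherwise it could be postponed, or dropped if $t=n$. Reduce the last order within its tier until it equals a breakpoint or $I_n=0$. Any other order has a higher unit price than the next one, since otherwise it could absorb the next one. If it is not a breakpoint, then the next order starts from zero inventory, since otherwise moving a small amount to the next order would save money.

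Cut the plan at its zero-inventory times. Each part consists of breakpoint orders, which leave fewer than $K$ units, possibly followed by one order that raises $Y_t$ to some $D_v$. Call this last order \emph{long} if $D_v>D_t+3K$. Consider the batch instance with storage pieces $[D_t,D_t+3K]$ and order pieces $\{0\}$ and $[Q_j,\infty)$. Every part without a long order is a block of this instance; the last part ends with the appended free period.

It remains to add the parts with a long order to \eqref{eq:F}. In every call of \textsc{Solve}, before the second recursive call, run step (a) on all sources, with $I$ the root. Every time is then special. For each original period $t\in(\sigma,\tau]$ compute
\[
e_t=f_t+\min_{\ell\le K}\big\{H_{t-1}(p_{m,t})[\ell]-p_{m,t}(g_{t-1}+\ell)\big\}.
\]
Offer each sink $(v,D_v)$ the value $\min\{e_t+p_{m,t}D_v:\ D_t+3K<D_v\}$. The levels $\ell\le K$ include all inventories below $K$. From any of these levels the order exceeds $2K-1\ge K$, so it does receive the price $p_{m,t}$. The minimum runs over a prefix of an ordered list of lines, and Lemma~\ref{lem:time} evaluates it in $O^*(1)$ time.
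\end{proof}

\subsection{Keeping the optimal decisions}\label{sec:plan}
Label every affine function of $E_{u,v}$ with its source, and let the evaluators pass the labels on. Each improvement of $F(b)$ then records a predecessor, which gives an optimal chain of anchors. Between consecutive anchors $a,b$, an ordinary dynamic program on the at most $2L$ values of $Y_t$ with residue $r_a$ or $r_b$ finds a plan of cost at most $W(a,b)$. This takes $O(nL^3)$ time in total. For a long order in Corollary~\ref{cor:setup}, we also record its period and its starting level.

\section{Unrestricted Breakpoints}\label{sec:hard}
For a fixed number $m$ of arbitrary breakpoints, Lemma~\ref{lem:window} gives an $O(n^{m+1}\log n)$ algorithm. Indeed, impose $I_t\le2Q_m$. By \cite[Theorem 4.1]{pap26a}, some optimal plan has every $Y_t$ of the form $y\pm\sum_jk_jQ_j$, where $y$ is one of $O(n)$ known values and the $k_j$ are nonnegative integers with sum at most $n$. Given $y$, the sign and $k_1,\dots,k_{m-1}$, at most three values of $k_m$ are feasible. So each period has $O(n^m)$ states, which are processed by sorting and one prefix-minimum scan per tier.

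We now show that the exponent is unlikely to be independent of $m$. Apart from the symbols of Section~\ref{sec:problem}, notation in this section is local.

In \emph{$(m-1)$-Orthogonal Vectors} we are given $m-1$ lists of $N$ vectors in $\{0,1\}^U$. We must choose one vector from each list so that in every coordinate some chosen vector is zero. We pass through the following problem.

\begin{definition}
A \emph{stone instance} consists of a set $S\subseteq\{0,\dots,\Lambda\}$ of \emph{stones} containing $0$ and $\Lambda$, distinct integer steps $M_1,\dots,M_m\in[1,\Lambda]$, and nonnegative integers $\nu_1^*,\dots,\nu_m^*$ with $\sum_j\nu_j^*M_j=\Lambda$. It asks for a walk from $0$ to $\Lambda$ that visits only stones and consists of exactly $\nu_j^*$ steps $+M_j$ for each $j$.
\end{definition}

\begin{lemma}\label{lem:stones}
Let $m\ge3$ and $\gamma\ge1$ be integers. An instance of $(m-1)$-Orthogonal Vectors can be turned into an equivalent stone instance with $m$ steps. Both $\Lambda$ and the construction time are at most $f(m,\gamma)\,U^{\gamma+O(1)}N^{1+2/\gamma}$ for a computable function $f$.
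\end{lemma}
\begin{proof}
\emph{Codes.} Let $\rho=\lceil N^{1/\gamma}\rceil$, and give the indices $v=1,\dots,N$ distinct vectors $\xi(v)\in\{0,\dots,\rho-1\}^\gamma$. Following Behrend, put
\[
z(v)=1+\sum_{i=0}^{\gamma-1}\xi_i(v)(U\rho)^i+\|\xi(v)\|^2(U\rho)^\gamma,\qquad R=1+\max_vz(v)=O_\gamma(U^\gamma N^{1+2/\gamma}).
\]
Suppose that $z(v_1)+\dots+z(v_U)=Uz(v_0)$. After the constant terms cancel, no carries occur in the first $\gamma$ digits. So $\sum_c\xi(v_c)=U\xi(v_0)$ and $\sum_c\|\xi(v_c)\|^2=U\|\xi(v_0)\|^2$. It follows that $\sum_c\|\xi(v_c)-\xi(v_0)\|^2=0$, so every $v_c$ equals $v_0$.

\emph{A graph with $m-1$ counters.} Each arc of the following acyclic graph offers a set of amounts to one counter. A path from the first node to the last picks one amount on each of its arcs and adds it to that counter. The graph begins with a chain of $m-1$ arcs, of which the $i$-th offers all amounts $U(R-z(v))$ to counter $i$. Then, for each coordinate $c$ in turn, come $m-1$ parallel chains of $m-1$ arcs. The $i$-th arc of each chain offers the amounts $z(v)$ to counter $i$. In chain number $i$, this arc allows only those $v$ whose vector in list $i$ is zero in coordinate $c$; all other arcs allow every $v$.

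By the property of the codes, counter $i$ ends at $UR$ exactly when the path uses the same $v$ on all arcs of that counter. So all counters can end at $UR$ exactly when the given instance has a solution. All amounts lie in $[1,UR]$.

Number the nodes and arcs together as $0,\dots,W-1$, with each arc after its tail and before its head. Call them \emph{lanes}. We have $W=O(m^2U)$. The \emph{direction} of an arc is its counter, and the direction of a node is $m$.

\emph{Coordinates on the integers.} Let $P_4,\dots,P_m$ be the first $m-3$ primes, and let $P_1,P_2,P_3$ be the three smallest primes that exceed these and $2W$. Put $G=\prod_jP_j$ and $M_j=G/P_j$. By Bertrand's postulate, $G=O_m(W^3)$. By the Chinese remainder theorem, every integer has a unique representation
\[
G\tau+\sum_jk_jM_j,\qquad \tau\in\mathbb Z,\quad 0\le k_j<P_j.
\]
We call it the point $k$ of \emph{sheet} $\tau$. A step $M_j$ raises $k_j$ by one if $k_j<P_j-1$. Otherwise it \emph{wraps}: it sets $k_j$ to $0$ and moves to sheet $\tau+1$.

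\emph{The stones.} Lane $s$ has the base point $o_s=(2s,2s,2s,0,\dots,0)$. Its \emph{line} consists of the points that agree with $o_s$ except possibly in the coordinate of its direction. For $s<s'$, the \emph{ramp} from $s$ to $s'$ is the lattice path from $o_s$ to $o_{s'}$ that raises coordinates $1$, $2$ and $3$ in this order.

Starting at sheet $0$, give the arcs consecutive groups of $UR+1$ sheets, in the order of their numbers. Let $\Theta$ be the first sheet after these groups. Each of the sheets $0,\dots,\Theta$ contains the lines of all lanes. If the group of an arc starts at sheet $\tau$, then sheet $\tau$ also contains the ramp from the tail of the arc to the arc. For each amount $z$ that the arc offers, sheet $\tau+z$ contains the ramp from the arc to its head. Thus every sheet has at most one ramp. Let $\Lambda$ be the point $o_{W-1}$ of sheet $\Theta$, and let $S$ consist of all line and ramp points in $[0,\Lambda]$. Since $\Lambda\le G(\Theta+3)$ and $\Theta=O(m^2U^2R)$, the size bound holds. Listing the stones sheet by sheet gives the time bound.

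\emph{The possible walks.} We use three facts.
\begin{enumerate}
\item A stone with $k_j=P_j-1$ lies on a line of direction $j$. So a wrap goes in the direction of its lane and continues on the same lane in the next sheet.
\item On the line of $s$, at least two of the first three coordinates equal $2s$. On a ramp from $s$ to $s'$, at least two lie in $\{2s,2s'\}$. Any two pairs of these three coordinates intersect. Hence points on different lines differ by at least $2$ in some coordinate, and so do a ramp point and a point on the line of a third lane. No step within a sheet joins them.
\item Coordinates do not decrease within a sheet. By the same intersection argument, a walk cannot pass there from the line of $s'$ to the line of $s<s'$.
\end{enumerate}
So a walk that enters a sheet on lane $s$ leaves it on lane $s$, or on lane $s'$ if the sheet has a ramp from $s$ to $s'$. Both options are available. The arcs into a node have earlier groups than the arcs out of it. Therefore the lane changes of the walks from $0$ to $\Lambda$ describe exactly the paths of the graph together with their choices of amounts.

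Choosing the amount $z$ on an arc of counter $i$ produces $z$ wraps in direction $i$. All other wraps have direction $m$, and there are $\Theta$ wraps in total. A walk with $w_j$ wraps in direction $j$ has $P_jw_j+(o_{W-1})_j$ steps $M_j$. We define $\nu^*_j$ by this formula, with $w_1=\dots=w_{m-1}=UR$ and $w_m=\Theta-(m-1)UR\ge0$. A walk has these counts exactly when all counters end at $UR$.
\end{proof}

\begin{lemma}\label{lem:embed}
A stone instance can be decided from the optimum of one lot sizing instance with $n=2\Lambda$ periods, $m$ breakpoints, time-invariant prices, $h_t=1$ and no capacities. Its data are rationals of $O(m\log n)$ bits.
\end{lemma}
\begin{proof}
Renumber the steps so that $M_1<\dots<M_m$. Put
\[
a_j=(\Lambda+1)^{j-1},\quad A=(\Lambda+1)^m,\quad A^*=\sum_ja_j\nu_j^*<A,
\]
\[
\theta=\frac1{2A},\quad\eta=\frac{\theta}{12A^2},\quad P=\Lambda+1+\frac{6A^2}{\eta}.
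\]
The price list is
\[
p_0=P+1,\qquad Q_j=M_j+\eta a_j,\qquad p_j=P-M_j-\theta a_j/M_j\qquad(1\le j\le m).
\]
The breakpoints increase, and the prices decrease and are positive. For each $s=0,\dots,\Lambda-1$, one unit is due in period $2s+2$ if $s\in S$, and in period $2s+1$ otherwise. We add $\eta A^*$ to the last of these demands, so the total demand is $D=\Lambda+\eta A^*$. All other demands are zero.

\emph{A cost identity.} Consider a feasible plan with total purchase $Y$. Take a positive order of size $x$ and tier $j$, placed in period $t$ after $X$ units have been bought. Put $\delta=2X+2-t$. If $X<\Lambda$, the order is placed no later than the period in which unit $\lfloor X\rfloor$ is due. So $\delta\ge0$, and $\delta\ge1$ if $\lfloor X\rfloor\notin S$. If $X\ge\Lambda$, then $\delta\ge2$.

Up to the constant $\sum_tD_t$, the cost of the plan is $\mathcal C=\sum x(p_j+n+1-t)$, summed over its positive orders. Since $\sum2Xx=Y^2-\sum x^2$, we get
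\[
\mathcal C=\varphi(Y)+\Psi-\theta\,\Omega,\qquad\varphi(Y)=(P+n-1)Y-Y^2,
\]
where
\[
\Psi=\sum_{\text{tier }0}x(x+1+\delta)+\sum_{\text{tier }j\ge1}x(x-M_j+\delta),\qquad\Omega=\sum_{\text{tier }j\ge1}\frac{x\,a_j}{M_j}.
\]
Every term of $\Psi$ is nonnegative. We claim that the required walk exists exactly when some plan satisfies
\begin{equation}\label{eq:target}
\mathcal C\le\varphi(D)-\theta\big(A^*-\tfrac14\big).
\end{equation}

\emph{From a walk to a plan.} For each step $M_j$ that leaves a stone $s$, order $Q_j$ in period $2s+2$. Exactly $s$ units are due before that period, and $s\le X\le s+\eta A$. Also $Y=D$, so the plan is feasible. Every order has $x-M_j+\delta\le3\eta A$, so $\Psi\le3\eta AD\le\theta/4$. Since $\Omega\ge A^*$, inequality \eqref{eq:target} holds.

\emph{From a plan to a walk.} Assume \eqref{eq:target}. Then $(P-\Lambda-1)Y\le\mathcal C\le(P+n)D$, so
\[
0\le Y-D\le\frac{(3\Lambda+1)D}{P-\Lambda-1}\le\frac\eta2 .
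\]
In particular $Y<\Lambda+1$, and so $\Omega\le Ya_m\le A$. The function $\varphi$ increases on $[0,\Lambda+1]$. Hence \eqref{eq:target} gives $\Psi\le\theta(\Omega-A^*+\frac14)$, and therefore
\[
\Psi<1,\qquad\Omega\ge A^*-\tfrac14.
\]
Put $M_0=0$, and let $E=\sum(x-M_j)$ be the total excess of the orders. Its terms are nonnegative and $E\le\Psi<1$. So the $M_j$ of all orders add up to $\lfloor Y\rfloor=\Lambda$, and $E=Y-\Lambda\le\eta(A^*+\frac12)$. Likewise, before each order, $\lfloor X\rfloor$ is the sum of the $M_j$ of the earlier orders. An order of tier $j\ge1$ has $x\ge1$, hence $\delta<1$, hence $\lfloor X\rfloor\in S$. These orders therefore trace a walk on stones from $0$ to $\Lambda$.

Let $\nu$ be its vector of step counts. From $\eta\sum_ja_j\nu_j\le E$ we get $\sum_ja_j\nu_j\le A^*+\frac12$. From $\Omega\le\sum_ja_j\nu_j+EA$ and $EA\le\eta A^2<\frac14$ we get $\sum_ja_j\nu_j>A^*-\frac12$. So $\sum_ja_j\nu_j=A^*$. All $\nu_j$ and $\nu_j^*$ lie in $[0,\Lambda]$, and comparing digits in base $\Lambda+1$ gives $\nu=\nu^*$.
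\end{proof}

\begin{theorem}\label{thm:hard}
Consider lot sizing with one time-invariant all-units price list with $m$ breakpoints, unit holding cost, no setup costs and no capacities. The price list is part of the input.
\begin{enumerate}
\item The problem is W[2]-hard with parameter $m$.
\item Suppose that it can be solved in $O(n^{m-1-\varepsilon})$ time for some $m\ge3$ and $0<\varepsilon\le1$, on data of $O(\log n)$ bits. Then $(m-1)$-Orthogonal Vectors can be solved in $N^{m-1-\varepsilon/2}\,U^{O(1)}$ time.
\end{enumerate}
\end{theorem}
\begin{proof}
Deciding whether a graph has a dominating set of at most $m-1$ vertices is W[2]-hard \cite{downey}. It is the case of $(m-1)$-Orthogonal Vectors in which every list holds the complemented indicator vectors of the closed neighborhoods. Lemmas~\ref{lem:stones} and~\ref{lem:embed} with $\gamma=1$ give the first claim. For the second, take $\gamma=\lceil4m/\varepsilon\rceil$, so that $(1+2/\gamma)(m-1-\varepsilon)\le m-1-\varepsilon/2$.
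\end{proof}

\paragraph{Implications of Theorem~\ref{thm:hard}.}
The breakpoints in Lemma~\ref{lem:embed} are multiples of $q=\eta$, with $K=n^{O(m)}$. Unless FPT $=$ W[2], the bound of Theorem~\ref{thm:main} therefore cannot be replaced by a running time of $f(m)$ times a polynomial in the input length. For $m=3$, the conclusion of part 2 contradicts the moderate-dimension Orthogonal Vectors conjecture \cite{gao}. Both parts are unconditional reductions. We do not assume the exponential time hypotheses, which recent claims have put in question (see the discussion in \cite{jansen}).

\section{Conclusion}\label{sec:concl}
Almost linear time for lot sizing with non-increasing prices is not limited to one breakpoint. It holds for any number of all-units breakpoints that are multiples of a common batch size, provided that the largest is $n^{o(1)}$ batches. When the store holds $n^{o(1)}$ batches, it extends to all the costs of Definition~\ref{def:batch}. For unrestricted breakpoints, the problem is W[2]-hard even with a single price list.

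The algorithm is an asymptotic result. Its overhead is large, and for one breakpoint it is slower than those of \cite{pap25,pap26b}. We do not know whether the overhead can be made polylogarithmic, or whether arbitrary prices can be combined with capacities for several tiers. For unrestricted breakpoints, our conditional lower bound and our upper bound leave the exponent between $m-1$ and $m+1$. In particular, we have no superlinear lower bound for two breakpoints.

\section{Appendix}
Both structures are trees of fixed shape, with degree at most $\beta$ and depth at most $\Delta$. A node is never changed after it has been built. An update copies the affected nodes and shares all others, so old versions remain valid.

\subsection{The time tree (proof of Lemma~\ref{lem:time})}
The leaves are the items. A node with range $[i,j]$ stores $U_i\cdots U_j$, $V_i\cdots V_j$ and the bundle $T[i,j]$. To obtain this bundle, multiply the bundle of each child on the left by the $U$-products of the earlier children and on the right by the $V$-products of the later children, and take the minimum. These multiplications are constant $(\min,+)$-linear maps, and the children form an ordered list. So this is a merge, and by Lemma~\ref{lem:bundle} it costs $O^*(1)$.

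The tree has $O(N\Delta)$ nodes. An update rebuilds the at most $\Delta$ ancestors of one leaf. A query range is a union of $O(\beta\Delta)$ node ranges. We evaluate the bundle of each of these nodes and combine the results with the stored products by the same rule. This only adds constants to affine functions and compares them at $z$, so it is an evaluator of cost $O^*(1)$. \qed

\subsection{The residue tree (proof of Lemma~\ref{lem:residue})}
Leaf $a$ stores a vector $\tilde\alpha_a$, and every edge stores a matrix as a lazy tag, initially $\Id$. The invariant is that $\alpha_a$ equals $\tilde\alpha_a$ times the matrices on the path from the leaf to the root, in that order.

The bundle of leaf $a$ is $\tilde\alpha_a-zr_a$. The bundle of an inner node is the merge of the bundles of its children, each multiplied by the matrix on its edge. The list is ordered because the slopes $-r_a$ do not increase from left to right. By distributivity, the bundle of the root is $H$.

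To \emph{push} the tag above a node, multiply it on the right into the tags of the node's child edges, or into the stored vector if the node is a leaf, and reset it to $\Id$. This preserves the invariant.
\begin{itemize}
\item To replace a vector, push from the top down along the path to its leaf, and then overwrite the leaf.
\item To multiply a range, push along the paths to its two end leaves. Then multiply, on the right, the tags above these leaves and above the $O(\beta\Delta)$ subtrees that hang off the two paths inside the range.
\end{itemize}
In both cases, only the bundles of the $O(\Delta)$ nodes on the paths change. We rebuild them from the bottom up. By Lemma~\ref{lem:bundle}, this takes $O^*(1)$ time and creates $O^*(1)$ thresholds.

For a query, run the evaluator of the root, and let $R$ be the set of leaves that it visits. Lemma~\ref{lem:bundle} gives $|R|\le\lambda^\Delta$ and the stated dependence on $z$. Each finite entry $H(z)[\ell]$ is obtained from some leaf $a\in R$ through one entry of each matrix on its path. So it is at least $\alpha_a[\ell]-zr_a$, and by the definition of $H$ it equals this value. \qed

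\end{document}
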